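# The least clustering of high values under unknown anisotropy

Claude

*Autonomous unpublished manuscript*

**Abstract:** The spatial extremal index of a random field depends on the locations at which the field is observed. We ask how large an index a planar network of density $\rho$ can guarantee when the direction and ratio of the anisotropy are unknown and unrestricted. We consider stationary max-stable storm fields whose tail dependence coefficient has a finite integral $I$. Periodic networks guarantee only the value zero, and a Poisson network gives $1-\rho I/2+o(\rho)$. When the storms have convex level sets, as in Smith's model, we prove that the best guarantee is $1-3\rho I/\pi^2+o(\rho)$ as $\rho\to0$. A sparse network can thus reduce clustering to $6/\pi^2$ of its value under random sampling, and no further. One explicit network, a slowly bent lattice, achieves this for all such fields. The proof rests on a sharp inequality for mutually visible pairs in stationary point processes invariant under shears and stretches. Equality in it forces a lattice or a kagome pattern. We also show that for storm fields, convex or not, Poisson sampling is optimal at no density.

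**Key Words:** Spatial extremal index, max-stable process, anisotropy, network design, random lattice

## 1 Introduction

Heavy rain and strong wind are recorded by networks of stations. When one storm reaches several stations, their high values describe a single event. A network meant to record many distinct events should therefore avoid clusters of exceedances. This is easy if the storms are small and of known shape, since a well-spaced grid will do. Storms are often elongated, however, and their direction and elongation may be unknown when the stations are placed.

Clustering is measured by the extremal index. Its dependence on the sampling frequency of a time series was studied by Robinson and Tawn [13]. Ferreira, Pereira and Martins [4] defined a spatial extremal index $\theta_A$ for anisotropic fields observed on an increasing sequence $A=\{A_n\}$ of irregular planar sets. For max-stable fields, under mixing and local conditions, they expressed it through extremal coefficients. Formulas for stationary fields on $\mathbb Z^d$ have since been given by Hashorva [6], by Rønn-Nielsen and Stehr [14] and, for very general index sets, by Passeggeri and Wintenberger [12]. In these papers the locations are given. Sequential design for extremes on a bounded region is treated in [5].

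In this paper the locations are chosen first and the anisotropy afterwards. We ask which choice makes $\theta_A$ largest in the worst case. We have not found this question in the literature.

Write $|\cdot|$ for Lebesgue measure and $W_n=[-n,n]^2$. A *network of density* $\rho>0$ is a locally finite set $S\subset\mathbb R^2$ such that $f(n)/|W_n|\to\rho$, where $A_n=S\cap W_n$ and $f(n)=\sharp A_n$. Let $Z$ be a stationary max-stable field with unit Fréchet margins. Its extremal coefficients are defined, for finite $B$, by
$$P\Big(\bigvee_{x\in B}Z(x)\le u\Big)=\exp(-\epsilon_B(Z)/u).$$
The index of [4] is the number $\theta_A(Z)$ such that $P(\bigvee_{x\in A_n}Z(x)\le u_n)\to e^{-\theta_A(Z)\tau}$ whenever $f(n)P(Z(0)>u_n)\to\tau>0$. It equals $\lim_n\epsilon_{A_n}(Z)/f(n)$.

The geometrically anisotropic versions of $Z$ are
$$Z_T(x)=Z(T^{-1}x),\qquad T\in G=\mathrm{SL}_2(\mathbb R).$$
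The map $T$ changes the orientation and elongation of storms but not their area.

**Definition 1.1.** The *guaranteed extremal index* of a network is
$$\theta_A^-=\inf_{T\in G}\ \liminf_{n\to\infty}\frac{\epsilon_{A_n}(Z_T)}{f(n)}.$$
Its supremum over all networks of density $\rho$ is denoted by $\Theta(\rho)$.

When all the indices exist, $\theta_A^-=\inf_T\theta_A(Z_T)$. By monotonicity, it makes no difference whether $n$ runs through the integers or the reals.

Let $\chi(v)=2-\epsilon_{\{0,v\}}(Z)$ be the upper tail dependence coefficient, and let $I=\int\chi(v)\,dv$. Our main result, Proposition 4.1, states that for storm fields with convex level sets and $I<\infty$,
$$1-\Theta(\rho)\sim\frac{3}{\pi^2}\,\rho I\qquad(\rho\to0).\tag{1.1}$$
This is achieved by the dilations of the set
$$S^*=\big\{\big(m+|m\alpha+k|^{3/2},\ m\alpha+k\big):m,k\in\mathbb Z\big\},\tag{1.2}$$
where $\alpha$ is any irrational number. For a Poisson network the constant is $1/2$ instead of $3/\pi^2$.

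The closest earlier results are geometric. Solan, Solomon and Weiss [18] showed that a set meeting every convex set of unit area has arbitrarily many points in some ellipses of arbitrarily small area. We use their group action on closed sets, but need the frequency of multiple hits rather than their existence. The constant $6/\pi^2$ is known to govern the probability that a random lattice meets a small convex set; see Elkies and McMullen [3] and Marklof and Strömbergsson [9]. Our main contribution is the converse, that no network has a better constant.

Section 2 introduces storm fields and treats periodic and random networks. Section 3 gives a bound valid for every network. Section 4 shows that (1.2) attains it for convex storms, and that Poisson networks can always be improved. Section 5 concludes, and all proofs are in the appendices.

## 2 Storm fields on periodic and random networks

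In this section we express the index through covered areas and compute two benchmarks. A *footprint* is a nonempty bounded open subset of $\mathbb R^2$ whose boundary has area zero.

**Definition 2.1.** Let $F\ge0$ be a random lower semicontinuous function on $\mathbb R^2$ with $E\int F=1$. Suppose that, almost surely, $\{F>s\}$ is empty or a footprint for almost every $s>0$. The associated *storm field* is
$$Z(x)=\bigvee_i\xi_iF_i(x-U_i),$$
where $(\xi_i,U_i)$ is a Poisson process on $(0,\infty)\times\mathbb R^2$ with intensity $\xi^{-2}d\xi\,du$, and the $F_i$ are independent copies of $F$. The storm field is *convex* if these footprints are convex.

These are the mixed moving maxima of Smith [17] and Schlather [15]. Every continuous $F$ vanishing at infinity satisfies the condition on level sets. In particular, Brown–Resnick fields with power variograms are storm fields [7]. Smith's Gaussian model is a convex storm field.

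Let $\mu$ be the image of $P(dF)\,ds$ under $(F,s)\mapsto\{F>s\}$, restricted to nonempty sets. Put $B-K=\{x-z:x\in B,\ z\in K\}$. Integrating over levels in $\epsilon_B(Z)=E\int\bigvee_{x\in B}F(x-u)\,du$ gives
$$\epsilon_B(Z_T)=\int|B-TK|\,\mu(dK),\qquad \int|K|\,\mu(dK)=1.$$
Hence $\chi(v)=\int|K\cap(K+v)|\,\mu(dK)$, and
$$I=\int|K|^2\,\mu(dK)\in(0,\infty].\tag{2.1}$$

For a network, let $h_n(K)=|A_n-K|/|W_n|$. Up to a boundary term $O(1/n)$, this is the proportion of $W_n$ covered by $S-K$. Clearly
$$h_n(K)\le\frac{f(n)}{|W_n|}|K|,\qquad |h_n(K)-h_n(K')|\le\frac{f(n)}{|W_n|}|K\triangle K'|.\tag{2.2}$$
We say that the network has *coverage* $h$ if $h_n(K)\to h(K)$ for every footprint $K$. In that case dominated convergence shows that all the indices exist and
$$\theta_A(Z_T)=\frac1\rho\int h(TK)\,\mu(dK).\tag{2.3}$$

**Lemma 2.1.** *Let $S$ be a network with coverage $h$, or the empty set with $h=0$. Let $\Pi$ be a Poisson process of intensity $r>0$. Almost surely, $S\cup\Pi$ is a network with coverage $1-(1-h(K))e^{-r|K|}$.*

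The next result shows that regular grids offer no protection against anisotropy, whereas random networks are unaffected by it.

**Proposition 2.1.** *Let $Z$ be a storm field.*

*(a) If $S$ is a finite union of translates of a lattice, then $\theta_A^-=0$.*

*(b) For almost every Poisson network of density $\rho$ and all $T\in G$, the index $\theta_A(Z_T)$ equals*
$$\theta_{\rm P}(\rho)=\frac1\rho\int\big(1-e^{-\rho|K|}\big)\,\mu(dK).$$
*If $I<\infty$, then $1-\theta_{\rm P}(\rho)\sim\rho I/2$ as $\rho\to0$.*

## 3 Unavoidable clustering

We now bound the guaranteed index of an arbitrary network. The first step is to replace the network by a point process with many symmetries.

Let $\mathcal M$ be the set of laws of stationary simple point processes $X$ on $\mathbb R^2$ with intensity at most one. We regard these processes as random closed sets and use weak convergence for the Fell topology. Let $\mathcal M_0\subset\mathcal M$ consist of the laws invariant under the group
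$$G_0=\{(x,y)\mapsto(ax,\ qx+y/a):a>0,\ q\in\mathbb R\}.$$
Define
$$h_X(K)=P(X\cap K\ne\emptyset),\qquad D_X(K)=|K|-h_X(K)\ge0.$$
If $S$ has density one, $A^\rho$ denotes the sequence associated with $\rho^{-1/2}S$. Every network of density $\rho$ arises in this way.

**Lemma 3.1.** *For each network of density one there is $X\in\mathcal M_0$ such that, for every storm field and every $\rho>0$,*
$$1-\theta^-_{A^\rho}\ge\frac1\rho\int D_X(\sqrt\rho\,K)\,\mu(dK).$$

Two points of $X$ are *mutually visible* if the open segment between them contains no point of $X$. We show in Appendix B that, for $X\in\mathcal M_0$, the mean number of such pairs in a set depends only on its area.

**Definition 3.1.** The *visibility* of $X\in\mathcal M_0$ is the constant $\beta(X)\in[0,\infty]$ such that the mean number of unordered mutually visible pairs in any footprint $K$ is $\beta(X)|K|^2/2$.

The unit Poisson process has visibility one. Let $\mathcal L$ be the *random affine lattice*, that is, a Haar-distributed lattice of covolume one with a uniform translation. Siegel's formula [16] states that the primitive vectors of a Haar-distributed lattice have mean measure $6/\pi^2$ times Lebesgue measure. Hence $\beta(\mathcal L)=6/\pi^2$. This is the least possible value.

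**Proposition 3.1.** *If $X\in\mathcal M_0$ has intensity one, then*
$$\beta(X)\ge\frac6{\pi^2}.$$
*If equality holds, then almost surely $X$ has density one and is an affine image of $\mathbb Z^2$ or of the kagome pattern $\mathbb Z^2\setminus2\mathbb Z^2$.*

The proof also shows that such an $X$ has, on average, at least as many pairs in $K$ as the Poisson process. Any gain over Poisson sampling must therefore come from the way pairs overlap. For instance, $k$ aligned stations in one storm form $\binom k2$ pairs but give only $k-1$ redundant records.

Visibility controls $D_X$ on small sets. Since the best network may change with $\rho$, we need this along sequences of processes.

**Lemma 3.2.** *Let $X_j\to X$ in $\mathcal M_0$, let $0<\lambda_j\to0$, and let $K$ be a footprint. Then*
$$\liminf_{j\to\infty}\lambda_j^{-2}D_{X_j}\big(\sqrt{\lambda_j}\,K\big)\ge\tfrac12\,\beta(X)|K|^2.$$
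*If the left side is finite, then $X$ has intensity one.*

Together these results give a bound that needs no convexity.

**Proposition 3.2.** *For every storm field, $\Theta(\rho)<1$ for all $\rho>0$, and*
$$\liminf_{\rho\to0}\frac{1-\Theta(\rho)}{\rho}\ge\frac3{\pi^2}\,I.$$

## 4 Optimal sparse networks

Proposition 3.1 points to lattices, yet by Proposition 2.1 each single lattice guarantees nothing. The network $S^*$ of (1.2), which we call the *bent lattice*, reconciles these facts. Far from the horizontal axis it is locally close to a lattice, and this lattice changes slowly with the height.

**Lemma 4.1.** *The network $S^*$ has density one and coverage $h_{\mathcal L}$. Consequently, for every storm field and every $T\in G$, the extremal index of $Z_T$ on $\rho^{-1/2}S^*$ exists and equals*
$$\theta^*(\rho)=\frac1\rho\int h_{\mathcal L}(\sqrt\rho\,K)\,\mu(dK).$$

Convexity enters through the following counterpart of Lemma 3.2.

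**Lemma 4.2.** *If $X\in\mathcal M_0$ has intensity one and $K$ is a convex footprint, then $D_X(K)\le\beta(X)|K|^2/2$. Equality holds if $X\cap K$ almost surely lies on a line.*

We can now state the main result.

**Proposition 4.1.** *Let $Z$ be a convex storm field with $I<\infty$. For all $\rho>0$,*
$$\Theta(\rho)\ge\theta^*(\rho)\ge1-\frac3{\pi^2}\rho I.\tag{4.1}$$
*The last inequality is an equality if $\rho|K|\le1/2$ for $\mu$-almost every $K$. As $\rho\to0$,*
$$1-\Theta(\rho)\ \sim\ 1-\theta^*(\rho)\ \sim\ \frac3{\pi^2}\rho I\ \sim\ \frac6{\pi^2}\big(1-\theta_{\rm P}(\rho)\big).$$

For storms of bounded area, the equality case of Proposition 3.1 removes the error term against any fixed competitor.

**Proposition 4.2.** *Let $Z$ be a convex storm field whose footprints have uniformly bounded area. For each network of density one there is $\rho_0>0$, depending on the network and on $Z$, such that*
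$$\theta^-_{A^\rho}\le1-\frac3{\pi^2}\rho I=\theta^*(\rho)\qquad\text{for all }\rho\le\rho_0.$$

Complete randomness might seem the natural response to unknown anisotropy. It is never the best one.

**Proposition 4.3.** *For every storm field and every $\rho>0$, we have $\Theta(\rho)>\theta_{\rm P}(\rho)$. More precisely, take the union of a bent lattice of density $\delta\rho$ and a Poisson network of density $(1-\delta)\rho$. For all sufficiently small $\delta>0$, almost surely, its index does not depend on $T$ and exceeds $\theta_{\rm P}(\rho)$.*

**Example 4.1.** In Smith's model, $F$ is a Gaussian density with covariance matrix $\Sigma$. Varying $T$ gives all covariance matrices with the same determinant. Put $\eta=2\pi\rho\sqrt{\det\Sigma}$. The footprint at level $uF(0)$, $0<u<1$, has area $2\pi\sqrt{\det\Sigma}\,\log(1/u)$. It follows that $\rho I=2\eta$ and
$$\theta_{\rm P}=\frac1{1+\eta},\qquad\theta^*\ge1-\frac6{\pi^2}\eta,\qquad\Theta=1-\frac6{\pi^2}\eta+o(\eta).$$
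In particular, the bent lattice beats Poisson sampling whenever $\eta<\pi^2/6-1$.

**Example 4.2.** Let $F=\mathbf 1_K/|K|$, where $K$ is an open disc, so that $I=|K|$. If $\rho|K|\le1/2$, the square grid has index one for the isotropic field. Table 1 gives the guaranteed indices when the disc may be replaced by any ellipse of the same area.

| Mean number of stations in a storm | Square grid | Poisson network | Bent lattice |
|---|---|---|---|
| 0.10 | 0 | 0.952 | 0.970 |
| 0.25 | 0 | 0.885 | 0.924 |
| 0.50 | 0 | 0.787 | 0.848 |

*Table 1: Guaranteed indices, computed from Propositions 2.1 and 4.1.*

## 5 Conclusion

No network of positive density prevents the high values of a storm field from clustering under every anisotropy. For convex storms with integrable tail dependence, the least clustering that a sparse network can guarantee is asymptotically $6/\pi^2$ of that of a Poisson network. The bent lattice achieves this without any knowledge of the storm distribution.

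We have not determined $\Theta(\rho)$ at a fixed density, nor whether $\rho_0$ in Proposition 4.2 can be taken independent of the network. For nonconvex storms with $I<\infty$, our results place the limit points of $(1-\Theta(\rho))/(\rho I)$, as $\rho\to0$, between $3/\pi^2$ and $1/2$.

## Appendix A: Proofs for Section 2

### Proof of Lemma 2.1

The union almost surely has a density, by the law of large numbers. Fix a footprint $K$ and consider the area of
$$\{u\in W_n:(u+K)\cap(S\cup\Pi)=\emptyset\}.$$
Its mean is $e^{-r|K|}(1-h(K)+o(1))|W_n|$. Its variance is $O(n^2)$, because the events at $u$ and $u'$ are independent when $\|u-u'\|>\operatorname{diam}K$. Chebyshev's inequality and the Borel–Cantelli lemma give the stated limit almost surely.

This holds simultaneously for all finite unions of open rectangles with rational vertices. By (2.2) it extends to all footprints. ∎

### Proof of Proposition 2.1

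(a) The set $S$ lies on a periodic family of parallel lines, say $c$ lines per unit width. Let $T_a$ stretch their direction by $a$ and contract the perpendicular direction by $a$. Then
$$\limsup_nh_n(T_aK)\le\min\{\rho|K|,\ c\operatorname{diam}(K)/a\}.$$
Integrate with respect to $\mu$, using the domination in (2.2), and let $a\to\infty$.

(b) The formula follows from Lemma 2.1 and (2.3). The asymptotic statement follows from (2.1) by dominated convergence, since $0\le e^{-t}-1+t\le t^2/2$ for $t\geq 0$. ∎

## Appendix B: Proofs for Section 3

### Preliminaries

We use the following facts about the Fell topology [11]. The closed subsets of $\mathbb R^2$ form a compact metrizable space. Each point of a limit set is a limit of points of the approximating sets. Under weak convergence, $h_X(B)$ is lower semicontinuous for open $B$ and upper semicontinuous for compact $B$.

A stationary random closed set belongs to $\mathcal M$ if and only if $h_X(B)\le|B|$ for all open $B$. Necessity is clear. For sufficiency, extend the bound to compact sets, count the small dyadic squares hit by $X$, and apply Fatou's lemma.

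It follows that $\mathcal M$ and $\mathcal M_0$ are compact and convex. For a footprint $K$ and $X\in\mathcal M$ we have $h_X(K)=h_X(\overline K)$, so $h_X(K)$ is continuous on $\mathcal M$. By dominated convergence, so is the affine functional
$$\Phi_\rho(X)=\frac1\rho\int h_X(\sqrt\rho\,K)\,\mu(dK).$$

Let $X\in\mathcal M_0$ have intensity $\gamma$, and put $N(B)=\sharp(X\cap B)$. The Palm measure, of total mass $\gamma$, is given by
$$E^0\phi(X)=E\sum_{p\in X\cap(0,1)^2}\phi(X-p).$$
The unit square may be replaced by any Borel set of area one, so $E^0$ is $G_0$-invariant. For measurable $\phi\ge0$, the Campbell and mass transport formulas [10] are
$$E\sum_{p\in X}\phi(p,X-p)=\int E^0\phi(z,X)\,dz,\qquad E^0\sum_{v\in X}\phi(v,X)=E^0\sum_{v\in X}\phi(-v,X-v).$$

Put $V(B)=E^0\mathbf 1\{X\cap B\ne\emptyset\}$. By invariance, $V(\{0\}\times(0,r])$ does not depend on $r$. By local finiteness it tends to zero with $r$. Hence, almost surely, no two points of $X$ lie on a vertical line.

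Let $H=\{(x,y):x>0\}$ and $K_z=(K-z)\cap H$. As in the local formulas of [4], we single out the last point of each cluster. Exactly $(N(K)-1)_+$ points of $X\cap K$ have another such point to their right. Since $h_X(K)=\gamma|K|-E(N(K)-1)_+$, Campbell's formula gives
$$D_X(K)=(1-\gamma)|K|+E(N(K)-1)_+=(1-\gamma)|K|+\int_KV(K_z)\,dz.\tag{B.1}$$

For $k\ge1$ and Borel $B\subset H$, let
$$M_k(B)=E^0\,\sharp\{v\in X\cap B:\text{the open segment }(0,v)\text{ contains exactly }k-1\text{ points of }X\}.$$
These measures are $G_0$-invariant. The group $G_0$ acts simply transitively on $H$ and preserves area. Uniqueness of Haar measure therefore gives
$$M_k(B)=c_k|B|,\qquad c_k\in[0,\infty].$$
The usual proof of uniqueness by Tonelli's theorem applies here, because $M_k$ is a countable sum of finite measures. This use of invariance follows Veech [19].

Since $\int_K|K_z|\,dz=|K|^2/2$, Campbell's formula justifies Definition 3.1 with $\beta(X)=c_1$. It also gives
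$$E\binom{N(K)}2=\frac c2|K|^2,\qquad c=\sum_{k\ge1}c_k.\tag{B.2}$$

### Proof of Lemma 3.1

Let $Y_n=A_n-U_n$, with $U_n$ uniform on $W_n$. Along a subsequence, $Y_n$ converges in law to a random closed set $Y$. For fixed $v$, the total variation distance between the laws of $U_n$ and $U_n+v$ tends to zero, so $Y$ is stationary. Moreover $h_{Y_n}(B)\le|B|f(n)/|W_n|$, so $Y\in\mathcal M$.

For every footprint $K$ we have $h_Y(K)=h_Y(\overline K)$ and $h_{Y_n}(K)=h_n(K)+O(1/n)$. Thus $h_n(K)\to h_Y(K)$ along the subsequence. Rescaling and using dominated convergence, we obtain
$$\frac1\rho\int h_Y(\sqrt\rho\,TK)\,\mu(dK)\ge\theta^-_{A^\rho}\qquad(T\in G,\ \rho>0).$$
Hence $\Phi_\rho\ge\theta^-_{A^\rho}$ on the closed convex hull $\mathcal C$ of the laws of $TY$, $T\in G$. The set $\mathcal C$ is compact and $G$-invariant, and it depends on neither $\rho$ nor $\mu$.

By the Markov–Kakutani theorem, commuting continuous affine self-maps of a nonempty compact convex set have a common fixed point. So the elements of $\mathcal C$ fixed by all shears $(x,y)\mapsto(x,y+qx)$ form a nonempty compact convex set. The diagonal maps in $G_0$ normalize the shears and therefore preserve this set. A second application of the theorem gives $X\in\mathcal C\cap\mathcal M_0$. The inequality $\Phi_\rho(X)\ge\theta^-_{A^\rho}$ is the assertion. ∎

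### Proof of Proposition 3.1

We may assume $c_1<\infty$. We apply, on every line, the classical convexity argument showing that equal spacing minimizes a one-dimensional energy (see [20]).

Under $E^0$, let $\mathcal R_k$ be the set of rays from the origin into $H$ that have slope in $(0,1)$ and contain at least $k$ points of $X\setminus\{0\}$. On such a ray, let $g_1,\dots,g_k$ be the successive gaps between abscissas, starting from the origin. Note that
$$\int_{0<y<x}e^{-rx}\,dx\,dy=r^{-2}.$$
Therefore
$$c_k=E^0\sum_{\mathcal R_k}e^{-(g_1+\dots+g_k)}\le\frac1k\sum_{j=1}^kE^0\sum_{\mathcal R_k}e^{-kg_j}\le E^0\sum_{\mathcal R_1}e^{-kg_1}=\frac{c_1}{k^2}.\tag{B.3}$$
The first inequality is Jensen's. For the second, use mass transport to move the origin to the left end of the $j$th gap. The $j$th expectation becomes $E^0\sum e^{-kg_1}$, summed over those rays of $\mathcal R_{k-j+1}$ whose opposite ray contains at least $j-1$ points of $X\setminus\{0\}$. These rays form a subset of $\mathcal R_1$.

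Summing (B.3) gives $c\le\pi^2c_1/6$. On the other hand, by (B.2),
$$0\le\operatorname{Var}N(W_n)=|W_n|+(c-1)|W_n|^2\tag{B.4}$$
for all $n$, so $c\ge1$. This proves $c_1\ge6/\pi^2$.

Suppose now that $c_1=6/\pi^2$. Then $c=1$, and equality holds throughout (B.3) for every $k$. By (B.4) and the Borel–Cantelli lemma, $X$ almost surely has density one.

Take $k=2$ in (B.3). Equality in the second inequality says that every pair of consecutive points on a line has both a successor and a predecessor on that line. Equality in the first says that adjacent gaps are equal. This holds almost surely for all lines with slope in $(0,1)$. Applying countably many shears, it holds for all nonvertical lines.

Thus every line containing two points of $X$ meets $X$ in a two-sided arithmetic progression. In particular,
$$2p-p'\in X\qquad\text{for all }p,p'\in X.$$

Fix such a realization and translate it so that $0\in X$. Composing the reflections in $0$ and in $p$ shows that $X+2p=X$ for all $p\in X$. If $\Gamma$ is the group generated by $X$, then $2\Gamma\subset X\subset\Gamma$ and $X$ is a union of cosets of $2\Gamma$. Since $X$ is locally finite and has density one, $\Gamma$ is a lattice of rank two.

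The image of $X$ in $\Gamma/2\Gamma\cong(\mathbb Z/2\mathbb Z)^2$ contains zero and generates the group. It therefore has four or three elements. These are the two cases in the statement. ∎

### Proof of Lemma 3.2

A subscript $j$ refers to $X_j$.

*The inequality.* By (B.1),
$$D_{X_j}\big(\sqrt{\lambda_j}K\big)\ge\lambda_j\int_KV_j\big(\sqrt{\lambda_j}K_z\big)\,dz.$$
By Fatou's lemma it suffices to prove, for nonempty bounded open $B\subset H$, that
$$\liminf_j\lambda_j^{-1}V_j\big(\sqrt{\lambda_j}B\big)\ge\beta(X)|B|.\tag{B.5}$$

Let $B_x$ be the vertical section of $B$ at $x$, and $w(x)$ its length. Since $B$ is open, $w$ is lower semicontinuous. For each $q$, an element of $G_0$ maps $\sqrt\lambda B$ onto
$$\{(x,\ qx+\lambda y):(x,y)\in B\}.$$
A vector $v=(x,y)\in H$ lies in this set exactly when $q$ belongs to
$$J_\lambda(v)=(y-\lambda B_x)/x,$$
a set of length $\lambda w(x)/x$. Averaging over $q\in(0,1)$ gives
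$$V_j\big(\sqrt{\lambda_j}B\big)=E\sum_{p\in X_j\cap(0,1)^2}\Big|(0,1)\cap\bigcup_{v\in(X_j-p)\cap H}J_{\lambda_j}(v)\Big|.\tag{B.6}$$

By Skorokhod's representation theorem, assume $X_j\to X$ almost surely. Consider the pairs $(p,v)$ such that $p\in X\cap(0,1)^2$, $v=(x,y)$ satisfies $0<y<x$, and $p+v$ is a point of $X$ visible from $p$. Choose finitely many of them, and approximate each point involved by points of $X_j$.

Distinct points have distinct approximations for large $j$. For a given $p$, the chosen vectors have distinct slopes, by visibility. The sets $J_{\lambda_j}$ of the approximating vectors shrink to these slopes. They are therefore eventually disjoint and contained in $(0,1)$.

Hence the lower limit of $\lambda_j^{-1}$ times the sum in (B.6) is at least $\sum w(x)/x$ over the chosen pairs. As the choice was arbitrary, the same holds for the sum over all pairs. Fatou's lemma now bounds the left side of (B.5) from below by
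$$\beta(X)\int_{0<y<x}\frac{w(x)}x\,dx\,dy=\beta(X)|B|.$$

*The intensity.* We must show that points do not merge in the limit. For a process in $\mathcal M_0$, the parallelograms
$$R(a,q,t)=\{(x,y):0<x<a,\ |y-qx|<t/a\}$$
with a given $t$ are images of one another under $G_0$. So $\nu(t)=V(R(a,q,t))$ depends only on $t$. We claim that
$$\nu(t)\le6\,(t/s)\,\nu(s)\qquad(0<s\le t).\tag{B.7}$$

Let $m\ge0$ be the least integer with $2^ms\ge t$, and note that $m\le t/s$. The part of $R(1,0,t)$ with $x<2^{-m}$ lies in $R(2^{-m},0,s)$. For $0\le i<m$, the points of the part with $2^{-i-1}\le x<2^{-i}$ satisfy $|y/x|<2^{i+1}t$. The set $R(2^{-i},q,s)$ contains all of them for which $|y/x-q|<4^is$. So at most $2^{1-i}t/s+1$ such sets cover this part. In total we use at most $4t/s+m+1\le6t/s$ sets, and (B.7) follows from the subadditivity of $V$.

Choose $r>0$ such that $K$ contains an axis-parallel square of side $3r$. Restricting the integral in (B.1) to the central square of side $r$, after scaling, gives
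$$D_X(\sqrt\lambda K)\ge(1-\gamma)\lambda|K|+\lambda r^2\nu(\lambda r^2).\tag{B.8}$$
For an axis-parallel open square $Q_t$ of area $t$, (B.1) also gives
$$(1-\gamma)t\le D_X(Q_t)\le(1-\gamma)t+t\,\nu(t).\tag{B.9}$$

Suppose that $D_{X_j}(\sqrt{\lambda_j}K)=O(\lambda_j^2)$ along a subsequence. By (B.8), $\gamma_j\to1$ and $\nu_j(\lambda_jr^2)=O(\lambda_j)$ along it. By (B.7), $\nu_j(t)\le Ct$ whenever $t\ge\lambda_jr^2$, with $C$ independent of $j$ and $t$. Passing to the limit in the upper bound of (B.9) gives $D_X(Q_t)\le Ct^2$ for all $t>0$. The lower bound of (B.9), with $t\to0$, then shows that $X$ has intensity one. ∎

### Proof of Proposition 3.2

Suppose that $D_X(K)=0$ for some $X\in\mathcal M_0$ and some footprint $K$. By (B.8) and (B.7), $\gamma=1$ and $\nu\equiv0$. Then (B.9) gives $h_X(Q_2)=2$, which is absurd. Hence $\Phi_\rho<1$ on $\mathcal M_0$. By Lemma 3.1 and compactness,
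$$\Theta(\rho)\le\max_{\mathcal M_0}\Phi_\rho<1.$$

Take $\rho_j\to0$ along which $(1-\Theta(\rho))/\rho$ tends to its lower limit, and let $X_j$ maximize $\Phi_{\rho_j}$ on $\mathcal M_0$. Passing to a subsequence, assume $X_j\to X$. Then
$$\frac{1-\Theta(\rho_j)}{\rho_j}\ge\int\rho_j^{-2}D_{X_j}(\sqrt{\rho_j}K)\,\mu(dK).$$
Fix $K$. If the lower limit of the integrand is finite, then $X$ has intensity one by Lemma 3.2. In that case Lemma 3.2 and Proposition 3.1 bound the lower limit from below by $3|K|^2/\pi^2$. If the lower limit is infinite, the same bound is trivial. Fatou's lemma and (2.1) complete the proof. ∎

## Appendix C: Proofs for Section 4

### Proof of Lemma 4.1

Put $\psi(y)=|y|^{3/2}$ and
$$\Lambda_0=\{(m,m\alpha+k):m,k\in\mathbb Z\},\qquad\Lambda_s=\{(x+sy,y):(x,y)\in\Lambda_0\}.$$
Then $S^*$ is the image of $\Lambda_0$ under $(x,y)\mapsto(x+\psi(y),y)$.

Fix an integer $j$ with $-n\le j<n$. For each $m$, exactly one $k$ gives a height in $[j,j+1)$. The corresponding abscissa is $m+\psi(j)+O(\sqrt n)$. Each such strip therefore contains $2n+O(\sqrt n)$ points of $A_n$, and $S^*$ has density one.

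We use the theorem of Dani and Smillie [2] in the following form. If a lattice $\Lambda_0$ of covolume one has no nonzero horizontal vector, and $s$ is uniform on $[0,\sigma]$ or on $[-\sigma,0]$, then the law of $\Lambda_s$ converges to the Haar probability measure as $\sigma\to\infty$. It applies because $\alpha$ is irrational.

If $y$ is uniform on $[0,n]$, then $s=\psi'(y)$ has density $2s/\sigma^2$ on $[0,\sigma]$, where $\sigma=\frac32\sqrt n$. Integration by parts shows that this weighting does not change the limit. Negative $y$ are treated in the same way. Thus
$$\Lambda_{\psi'(y)},\ \text{with }y\text{ uniform on }[-n,n],\ \text{converges in law to Haar measure.}\tag{C.1}$$

Fix a footprint $K$, and let $\phi(\Lambda)\in[0,1]$ be the proportion of the plane covered by $\Lambda-K$. This function is continuous, since
$$|\phi(g\mathbb Z^2)-\phi(g'\mathbb Z^2)|\le|g^{-1}K\,\triangle\,g'^{-1}K|\qquad(g,g'\in G).$$
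Its Haar mean is $h_{\mathcal L}(K)$.

For $R>0$ and $u=(u_1,u_2)$, let $a_R(u)\in[0,1]$ be the proportion of $u+[0,R]^2$ covered by $S^*-K$. For fixed $R$,
$$h_n(K)=\frac1{|W_n|}\int_{W_n}a_R(u)\,du+o(1).\tag{C.2}$$

Consider a horizontal strip of fixed width about $u$. By Taylor's formula, the part of $S^*$ in it is obtained from a translate of $\Lambda_{\psi'(u_2)}$ by moving each point horizontally by $O(|u_2|^{-1/2})$.

Suppose that $\Lambda_{\psi'(u_2)}$ lies in a fixed compact set $\mathcal K$ of lattices. Then it has a fundamental domain of bounded diameter, and only boundedly many points affect $a_R(u)$. Since translation is continuous in $L^1$,
$$\big|a_R(u)-\phi(\Lambda_{\psi'(u_2)})\big|\le C_{\mathcal K}/R+o(1)\qquad(|u_2|\to\infty),$$
uniformly over such $u$.

By (C.1), the upper limit of the proportion of $u\in W_n$ with $\Lambda_{\psi'(u_2)}\notin\mathcal K$ can be made arbitrarily small by enlarging $\mathcal K$. In (C.2), let $n\to\infty$, then $R\to\infty$, and then enlarge $\mathcal K$. Using (C.1) once more, we obtain $h_n(K)\to h_{\mathcal L}(K)$.

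The formula for $\theta^*(\rho)$ follows from (2.3), scaling, and the $G$-invariance of $\mathcal L$. ∎

### Proof of Lemma 4.2

Join two points of $X\cap K$ by an edge if they are mutually visible. The mean number of edges is $\beta(X)|K|^2/2$.

By convexity, the segment between two vertices lies in $K$, and the points of $X$ on it form a path. The graph is therefore connected and has at least $(N(K)-1)_+$ edges. It has exactly that many when the vertices lie on a line. Taking expectations and using (B.1) with $\gamma=1$ gives the result. ∎

### Proof of Proposition 4.1

Since $\beta(\mathcal L)=6/\pi^2$, Lemmas 4.1 and 4.2 give
$$1-\theta^*(\rho)=\frac1\rho\int D_{\mathcal L}(\sqrt\rho K)\,\mu(dK)\le\frac3{\pi^2}\rho I.$$
This proves (4.1).

Three noncollinear points of $\mathcal L$ span a triangle of area at least $1/2$. An open convex set of area at most $1/2$ cannot contain them. The equality statement thus follows from Lemma 4.2.

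The asymptotic relations follow from (4.1), Proposition 3.2 and Proposition 2.1(b). ∎

### Proof of Proposition 4.2

Here $0<I<\infty$, and $\theta^*(\rho)=1-3\rho I/\pi^2$ for small $\rho$. Let $X$ be given by Lemma 3.1, and recall that it does not depend on $\rho$.

Suppose first that $X$ has intensity less than one, or that $\beta(X)>6/\pi^2$. Lemma 3.2 with $X_j=X$, followed by Fatou's lemma, gives
$$\liminf_{\rho\to0}\rho^{-2}\int D_X(\sqrt\rho K)\,\mu(dK)>\frac3{\pi^2}I.$$
The claim then follows from Lemma 3.1.

Otherwise, equality holds in Proposition 3.1. Almost surely, $X$ then lies in a translate of a lattice of covolume $1$ or $3/4$. Its nondegenerate triangles therefore have area at least $3/8$. As soon as $\rho|K|\le3/8$ for $\mu$-almost every $K$, Lemma 4.2 gives
$$D_X(\sqrt\rho K)=\frac3{\pi^2}\rho^2|K|^2.$$
Lemma 3.1 again gives the claim. ∎

### Proof of Proposition 4.3

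For $\mathcal L$, Siegel's formula gives $c_k=6/(\pi^2k^2)$, so $c=1$ in (B.2). This agreement with the Poisson second moment is well known [1, 8]. By (B.1) and (B.2),
$$\frac{|K|^2}2-D_{\mathcal L}(K)=E\binom{(N(K)-1)_+}{2},$$
and the right side increases with $K$. Let $b(K)>0$ be the largest area of an open disc contained in $K$. Applying Lemma 4.2 to such a disc, we get
$$D_{\mathcal L}(K)\le\frac{|K|^2}2-\kappa\,b(K)^2,\qquad\kappa=\frac12-\frac3{\pi^2}>0.$$
With $t=\delta\rho|K|$, it follows that
$$1-h_{\mathcal L}\big(\sqrt{\delta\rho}\,K\big)\le1-t+\frac{t^2}2-\kappa\big(\delta\rho\,b(K)\big)^2\le e^{-t}+\frac{t^3}6-\kappa\big(\delta\rho\,b(K)\big)^2.$$

By Lemmas 2.1 and 4.1, the union almost surely has density $\rho$ and coverage
$$1-e^{-(1-\delta)\rho|K|}\Big(1-h_{\mathcal L}\big(\sqrt{\delta\rho}\,K\big)\Big).$$
This coverage is $G$-invariant, so the index $\theta_\delta$ given by (2.3) does not depend on $T$. For $\delta\le1/2$,
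$$\theta_\delta-\theta_{\rm P}(\rho)\ge\delta^2\kappa\rho\int e^{-\rho|K|}b(K)^2\,\mu(dK)-\frac{\delta^3\rho^2}6\int e^{-\rho|K|/2}|K|^3\,\mu(dK).$$
Both integrals are finite, because their integrands are bounded by multiples of $|K|$. The first is positive. Hence $\theta_\delta>\theta_{\rm P}(\rho)$ for all small $\delta>0$. ∎
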